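# Bregman Functions for Commuting Power Bounded Operators and a Converse of the K-Mapping Lemma in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for families of Bregman quasi nonexpansive mappings presuppose one function that suits every member of the family. We study when such a function exists for bounded linear operators on a reflexive Banach space. Any finitely many commuting power bounded operators are shown to be Bregman quasi nonexpansive for one totally convex, Fréchet differentiable Legendre function, the square of an equivalent locally uniformly rotund norm. For a countable family with uniformly bounded products, commuting or not, we prove a converse of the K-mapping lemma: the family is nonexpansive for an equivalent strictly convex norm if and only if the fixed point identity for K-mappings holds in the closed convex semigroup that it generates. An asymptotic form of the identity characterises locally uniformly rotund renormings. Finally, we construct two commuting power bounded operators on a Hilbert space for which the function can be neither uniformly Fréchet differentiable on bounded sets nor totally convex on bounded sets.

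## 1. Introduction

Throughout, $E$ is a real reflexive Banach space with dual $E^*$, and $F(T)$ is the set of fixed points of a mapping $T$. An *operator* is a bounded linear mapping of a space into itself. It is *power bounded* if $\sup_n\|T^n\|<\infty$.

We call $f:E\to\mathbb R$ *admissible* if it is strictly convex, Gâteaux differentiable, bounded on bounded sets and strongly coercive, that is, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Such a function is Legendre, and $\nabla f$ is a bijection onto $E^*$ with inverse $\nabla f^*$. Its Bregman distance is
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle. \tag{1}$$
The function is *totally convex* if $\inf\{D_f(y,x):\|y-x\|\ge t\}>0$ for all $x\in E$ and $t>0$. It is *totally convex on bounded sets* if the infimum stays positive when $x$ also ranges over a bounded set.

A mapping $T$ with $F(T)\neq\emptyset$ is *Bregman quasiasymptotically nonexpansive* for $f$ if there are numbers $0\le v_n\to0$ with
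$$D_f(p,T^nx)\le(1+v_n)D_f(p,x)\qquad(p\in F(T),\ x\in E). \tag{2}$$
It is *Bregman quasi nonexpansive* if one can take $v_n=0$.

In 2009 Kangtunyakarn and Suantai [1] combined mappings $T_1,\dots,T_N$ into the *K-mapping*
$$K=\big(\lambda_NT_N+(1-\lambda_N)I\big)\circ\cdots\circ\big(\lambda_1T_1+(1-\lambda_1)I\big), \tag{3}$$
where $\lambda_1,\dots,\lambda_{N-1}\in(0,1)$ and $\lambda_N\in(0,1]$. Their K-mapping lemma, a relative of a lemma of Bruck [2], concerns nonexpansive mappings with a common fixed point in a strictly convex space. It states that
$$F(K)=\bigcap_{i=1}^NF(T_i). \tag{4}$$

Ali and Harbau [3] adapted this construction to Bregman quasiasymptotically nonexpansive mappings. Their factors are
$$x\mapsto P_C^f\,\nabla f^*\big(\alpha_{n,i}\nabla f(T_i^nx)+(1-\alpha_{n,i})\nabla f(x)\big), \tag{5}$$
where $P_C^f$ is the Bregman projection onto the domain $C$. They used the product of these factors in a shrinking projection scheme for common fixed points and mixed equilibrium problems.

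Their theorem assumes that a single $f$ serves all the $T_i$. It also assumes that $f$ is uniformly Fréchet differentiable and totally convex on bounded sets, which forces $E$ to be superreflexive (compare [4]). This leaves a basic question. Given the mappings and a reflexive space, does a suitable $f$ exist?

The question is already delicate for linear mappings. A quadratic $f$ corresponds to similarity to a Hilbert space contraction. Foguel [5] found a power bounded operator that is not similar to a contraction. Kalton and Le Merdy [6] showed that a similarity cannot always bring the power bound close to $1$. Pisier [7] found two commuting operators that are similar to contractions separately but not simultaneously.

When no mappings are prescribed, every reflexive space has an equivalent locally uniformly rotund (LUR) and Fréchet differentiable norm, by theorems of Troyanski [8] and Asplund [9]. A construction of Lancien [10] gives an invariant LUR norm for a bounded *group* of operators on a separable reflexive space; see also [11]. On superreflexive spaces, uniformly convex renormings are available for bounded groups [12] and for the partial sum projections of a basis [13]. The arguments for groups depend on invertibility.

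Motivated by these results, we prove the following statements about linear operators on an arbitrary reflexive space.

1. Every countable commuting family with uniformly bounded products is nonexpansive for one equivalent LUR and Fréchet differentiable norm (Theorem 15). Consequently, finitely many commuting operators are Bregman quasi nonexpansive for a common totally convex, Fréchet differentiable, admissible function exactly when each is power bounded (Theorem 16).
2. For countable families with uniformly bounded products, the K-mapping lemma has a converse (Theorems 13 and 14). This characterises the countable families that satisfy the Bregman inequality, for some admissible function, at their common fixed points (Theorem 17).
3. The uniform hypotheses of [3] cannot be achieved in general, even for two commuting operators on a Hilbert space, each similar to a contraction (Theorem 18).

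To our knowledge, the first statement is new already for one noninvertible operator on a separable reflexive space.

## 2. Preliminaries

For a convex function $V$ and points $x,y$ with midpoint $m$, put
$$\Delta_V(x,y)=V(x)+V(y)-2V(m)\ge0 .$$
If $f$ is admissible, then (1) and the gradient inequality at $y$ give
$$\Delta_f(x,y)=D_f(x,m)+D_f(y,m),\qquad \Delta_f(x,y)\le D_f(x,y). \tag{6}$$
If $d\geq0$ is convex, then
$$\Delta_{d^2}(x,y)=\tfrac12\big(d(x)-d(y)\big)^2+2\Big[\Big(\tfrac{d(x)+d(y)}2\Big)^2-d(m)^2\Big],$$
and both terms are nonnegative. Therefore
$$\Delta_{d^2}(x,y_n)\to0\quad\Longrightarrow\quad d(y_n)\to d(x)\ \text{ and }\ d\Big(\frac{x+y_n}2\Big)\to d(x). \tag{7}$$

A norm $|\cdot|$ is LUR if $|x|=|y_n|=1$ and $|x+y_n|\to2$ imply $y_n\to x$. Equivalently, $\Delta_{|\cdot|^2}(x,y_n)\to0$ implies $y_n\to x$, for arbitrary $x$ and $y_n$. Restricting either condition to constant sequences gives strict convexity [14, Chapter II]. By (6), the square of a smooth LUR norm is totally convex.

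We shall use the following results.

**Lemma 1** (see [14]). *If the dual of an equivalent norm $|\cdot|$ is strictly convex, then $|\cdot|^2$ is Gâteaux differentiable. If the dual is LUR, then $|\cdot|^2$ is Fréchet differentiable. In a reflexive space, the dual of a smooth norm is strictly convex. The dual of a uniformly convex norm is uniformly smooth.*

**Lemma 2** (see [8, 15]). *A weakly compact convex set $C$ is the closed convex hull of its strongly exposed points. These are the points $z\in C$ for which some functional $\varphi$ attains its maximum over $C$ at $z$, and $z_n\to z$ whenever $z_n\in C$ and $\varphi(z_n)\to\varphi(z)$.*

**Lemma 3** (mean ergodic theorem; see [16]). *If $T$ is power bounded on $E$, then $n^{-1}\sum_{k<n}T^k$ converges strongly to a projection $P$ onto $F(T)$, and $PT=TP=P$.*

**Lemma 4** (see [17]). *Let $f$ be admissible and let $C\subset E$ be nonempty, closed and convex. Let $g:C\times C\to\mathbb R$ satisfy, for all $x,y,z\in C$:*

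* (C1) $g(x,x)=0$;
* (C2) $g(x,y)+g(y,x)\le0$;
* (C3) $\limsup_{t\downarrow0}g(tz+(1-t)x,y)\le g(x,y)$;
* (C4) $g(x,\cdot)$ *is convex and lower semicontinuous.*

*Then for each $x\in E$ there is a unique $z=\operatorname{Res}_g^f x\in C$ with*
$$g(z,y)+\langle\nabla f(z)-\nabla f(x),y-z\rangle\ge0\qquad(y\in C).$$
*The set $\mathrm{EP}(g)=\{p\in C:g(p,\cdot)\ge0\}$ is closed and convex, and $D_f(p,\operatorname{Res}^f_gx)\le D_f(p,x)$ for $p\in\mathrm{EP}(g)$.*

The next fact is usually attributed to Kakutani.

**Lemma 5.** *If $U,W$ are operators of norm at most $1$ on a Banach space and $U+W=2I$, then $U=W=I$.*

*Proof.* An extreme point $\varphi$ of the dual ball is the midpoint of $U^*\varphi$ and $W^*\varphi$, so $U^*\varphi=\varphi$. Such functionals separate points, by the Krein–Milman theorem. □

**Lemma 6.** *Let $V:E\to\mathbb R$ be even, convex and bounded on bounded sets, with $V(x)\to\infty$ as $\|x\|\to\infty$. For $c>V(0)$, the Minkowski functional $|\cdot|$ of $\{V\le c\}$ is an equivalent norm with the following properties.*

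1. *If $|x_n|=|y_n|=1$ and $|x_n+y_n|\to2$, then $\Delta_V(x_n,y_n)\to0$.*
2. *If $V$ is Gâteaux differentiable, then $|\cdot|$ is smooth.*

*Proof.* The function $V$ is Lipschitz on bounded sets. The set $\{V\le c\}$ is a bounded, closed, convex, symmetric neighbourhood of $0$, and $V=c$ on its boundary. In (1), the distance of the midpoints from this boundary tends to zero, so their values tend to $c$.

For (2), let $\varphi$ support $\{V\le c\}$ at a boundary point $x$. We have $\nabla V(x)\ne0$, since $V(x)>V(0)$. If $\langle\nabla V(x),z\rangle<0$, then $V(x+tz)<c$ for small $t>0$, and so $\varphi(z)\le0$. Hence $\varphi$ is a nonnegative multiple of $\nabla V(x)$. □

**Lemma 7.** *Let $f$ be admissible and put $h=D_f(\cdot,0)$. If an operator $T$ satisfies $D_f(0,Tx)\le cD_f(0,x)$ for all $x$, then $h(Tx)\le ch(x)$ for all $x$.*

*Proof.* The function $t\mapsto h(tx)$ is convex and differentiable, hence of class $C^1$. The quotient $h(tx)/t$ tends to $0$ as $t\downarrow0$, and its derivative is $t^{-2}D_f(0,tx)$. Thus
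$$h(x)=\int_0^1D_f(0,tx)\,t^{-2}\,dt .$$
The assertion follows because $T(tx)=tTx$. □

## 3. Main Results

**Definition 8.** Let $\mathcal T$ be a nonempty finite or countable family of operators on $E$. Let $S$ consist of $I$ and all finite products of members of $\mathcal T$. We call $\mathcal T$ *product bounded* if $S$ is bounded. Its *hull* $\mathcal S$ is then the closure of the convex hull of $S$ in the weak operator topology.

A *Lyapunov function* for $\mathcal T$ is a convex function $V:E\to[0,\infty)$, bounded on bounded sets, with $V\circ T\le V$ for all $T\in\mathcal T$. A *Lyapunov norm* is an equivalent norm with this property.

Since $E$ is reflexive, $\mathcal S$ is compact in the weak operator topology. Multiplication is separately continuous in that topology. Hence $\mathcal S$ is a convex semigroup, and it is commutative when $\mathcal T$ is. The hull of $\mathcal T^*=\{T^*:T\in\mathcal T\}$ consists of the adjoints of the members of $\mathcal S$.

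The set $\mathcal Sx$ is the closed convex hull of $Sx$. It is separable and weakly compact, and therefore weakly metrizable. A Lyapunov function satisfies $V\circ A\le V$ for all $A\in\mathcal S$, because its sublevel sets are closed and convex.

From here to the end of the proof of Theorem 15, we replace the norm of $E$ by the Lyapunov norm
$$x\mapsto\sup_{A\in S}\|Ax\|, \tag{8}$$
and denote it again by $\|\cdot\|$. Every member of $\mathcal S$ now has norm at most $1$. If $D$ is a nonempty closed convex set that is invariant under $\mathcal T$, then $\operatorname{dist}(\cdot,D)$ and its square are Lyapunov functions.

**Lemma 9.** *Let $\mathcal T$ be product bounded. Suppose that Lyapunov functions $V_1,V_2,\dots$ satisfy, for every $x$ and every bounded sequence $(y_n)$,*
$$\lim_n\Delta_{V_j}(x,y_n)=0\ \text{ for all }j\quad\Longrightarrow\quad y_n\to x. \tag{9}$$
*Then $\mathcal T$ has an LUR Lyapunov norm. If (9) holds for constant sequences, then $\mathcal T$ has a strictly convex Lyapunov norm.*

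*Proof.* Put $c_j=2^{-j}(1+\sup_{\|x\|\le j}V_j(x))^{-1}$ and
$$V(x)=\|x\|^2+\sum_jc_j\big(V_j(x)+V_j(-x)\big).$$
This is an even Lyapunov function, and $\Delta_V\ge c_j\Delta_{V_j}$ for each $j$. Its sublevel sets are invariant, so the norm of Lemma 6 is a Lyapunov norm. It has the required rotundity by Lemma 6(1) and (9). □

The next lemma reduces the problem to separable spaces. Its proof uses the transfinite projections of Lindenstrauss [18] and the gluing method of Troyanski [8] and Zizler [19], arranged to respect $\mathcal T$.

**Lemma 10.** *Let $\mathcal T$ be product bounded. If every separable closed invariant subspace has an LUR Lyapunov norm, then so does $E$. The same holds for strictly convex Lyapunov norms.*

*Proof.* We treat both cases together. In the strictly convex case, the sequence $(y_n)$ below is constant. The hypothesis passes to closed invariant subspaces, so we may use induction on the density character $\mu$ of $E$. Assume that $\mu$ is uncountable, and let $(e_\alpha)_{\alpha<\mu}$ be dense in $E$.

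We construct increasing chains of closed subspaces $X_\alpha\subset E$ and $Y_\alpha\subset E^*$, for $\alpha\le\mu$, such that:

* both have density at most $\max\{|\alpha|,\aleph_0\}$, and $e_\alpha\in X_{\alpha+1}$;
* $X_\alpha$ is invariant under $\mathcal T$, and $Y_\alpha$ is invariant under $\mathcal T^*$;
* each of the two subspaces is $1$-norming for the other.

Start with zero subspaces, and take closures of unions at limit ordinals. At a successor step, first adjoin $e_\alpha$. Then repeat the following enlargement countably many times and take closures. Adjoin to each subspace its images under the operators, together with a norming element for every point in a dense subset, of least cardinality, of the other subspace. The density bound is preserved because $\mathcal T$ is countable. We obtain $X_\mu=E$.

Let $Z_\alpha\subset E$ be the annihilator of $Y_\alpha$. Since $Y_\alpha$ norms $X_\alpha$, we have $\|x\|\le\|x+z\|$ for $x\in X_\alpha$ and $z\in Z_\alpha$. Thus $X_\alpha+Z_\alpha$ is a closed direct sum. A functional vanishing on this sum lies in $Y_\alpha$, by reflexivity, and is zero because $X_\alpha$ norms $Y_\alpha$. Hence $E=X_\alpha\oplus Z_\alpha$.

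Both summands are invariant, so the projection $P_\alpha$ onto $X_\alpha$ commutes with $\mathcal T$. Also $\|P_\alpha\|\le1$ and $P_\alpha P_\beta=P_{\min\{\alpha,\beta\}}$. At a limit ordinal $\beta$, the construction gives $P_\alpha x\to P_\beta x$ as $\alpha\uparrow\beta$.

Put $Q_\alpha=P_{\alpha+1}-P_\alpha$. For every $x$:

(a) for each $t>0$, only finitely many $\alpha$ satisfy $\|Q_\alpha x\|\ge t$;

(b) $x$ lies in the closed linear span of the vectors $Q_\alpha x$.

Indeed, an increasing sequence of indices violating (a) would contradict continuity at its supremum. Assertion (b) follows by applying transfinite induction to $P_\beta x$.

The subspace $Q_\alpha E$ is invariant and has density less than $\mu$. By induction it has a Lyapunov norm $|\cdot|_\alpha$ of the required kind. Scale it so that $|\cdot|_\alpha\le\|\cdot\|$, and put
$$w_\alpha(x)=\|Q_\alpha x\|^2+|Q_\alpha x|_\alpha^2 .$$
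For $k,l\ge1$, $r\in\mathbb Q^l$ and $\Lambda=\{\alpha_1<\dots<\alpha_l\}$, define
$$G_\Lambda(x)=\sum_{\alpha\in\Lambda}w_\alpha(x)+\frac1k\Big\|x-\sum_{i=1}^lr_iQ_{\alpha_i}x\Big\|^2,\qquad V_{k,r}=\sup_{|\Lambda|=l}G_\Lambda. \tag{10}$$
The $V_{k,r}$ are countably many Lyapunov functions. We verify (9) for these functions together with $\|\cdot\|^2$. The case $x=0$ follows from (7).

Let $x\ne0$ and $\varepsilon>0$. By (a) and (b), there is $t>0$ such that $\Lambda=\{\alpha:w_\alpha(x)\ge t\}$ is finite and nonempty, and
$$\Big\|x-\sum_ir_iQ_{\alpha_i}x\Big\|<\varepsilon$$
for some rational vector $r$. By (a) again, there is $\gamma>0$ with $w_\alpha(x)\le t-\gamma$ for all $\alpha\notin\Lambda$. Choose $k$ so that
$$k^{-1}\Big(1+2\sum_i|r_i|\Big)^2\|x\|^2\le\gamma/2,$$
and write $V=V_{k,r}$. Then every $\Lambda'\ne\Lambda$ of the same size satisfies
$$G_{\Lambda'}(x)\le V(x)-\gamma/2. \tag{11}$$

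Let $(y_n)$ satisfy the hypothesis of (9), and put $m_n=(x+y_n)/2$. Choose $\Lambda_n$ with $G_{\Lambda_n}(m_n)\ge V(m_n)-1/n$. Then
$$\Delta_V(x,y_n)+\frac2n\ \ge\ \big[V(x)-G_{\Lambda_n}(x)\big]+\Delta_{G_{\Lambda_n}}(x,y_n).$$
Both terms on the right are nonnegative. By (11), $\Lambda_n=\Lambda$ for large $n$, and therefore $\Delta_{G_\Lambda}(x,y_n)\to0$.

The rotundity of $|\cdot|_\alpha$ now gives $Q_\alpha y_n\to Q_\alpha x$ for $\alpha\in\Lambda$. By (7), we also have $\|y_n-\sum_ir_iQ_{\alpha_i}y_n\|<\varepsilon$ for large $n$. Hence $\limsup_n\|y_n-x\|\le2\varepsilon$. This proves (9), and Lemma 9 applies. □

We combine rotundity with smoothness by Asplund averaging [9], in the style of John and Zizler [20].

**Lemma 11.** *If $\mathcal T$ and $\mathcal T^*$ have strictly convex Lyapunov norms, then $\mathcal T$ has a strictly convex and smooth Lyapunov norm. If both have LUR Lyapunov norms, then $\mathcal T$ has an LUR Lyapunov norm whose square is Fréchet differentiable. In either case, for any $\varepsilon>0$, the new norm can be chosen within a factor $1+\varepsilon$ of (8).*

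*Proof.* Let $\rho$ and $\nu$ be the given norms on $E$ and $E^*$. Let $\rho_n$ be the norm on $E$ whose dual is $((\rho^*)^2+\nu^2/n)^{1/2}$. It is a Lyapunov norm. Its dual has the rotundity of $\nu$, so $\rho_n^2$ has the required differentiability by Lemma 1. For some constant $c$,
$$(1+c/n)^{-1}\rho^2\le\rho_n^2\le\rho^2. \tag{12}$$

Put $|x|^2=\sum_{n\geq1}2^{-n}\rho_n(x)^2$. The functions $\rho_n^2$ are uniformly Lipschitz on bounded sets. Dominated convergence of the difference quotients shows that $|\cdot|^2$ inherits their differentiability.

If $\Delta_{|\cdot|^2}(x,y_j)\to0$, then $(y_j)$ is bounded and $\Delta_{\rho_n^2}(x,y_j)\to0$ for each $n$. By (12), $\Delta_{\rho^2}(x,y_j)\to0$. Thus $|\cdot|$ inherits the rotundity of $\rho$.

For the last assertion, start from $(\|\cdot\|^2+\eta\rho^2)^{1/2}$ and $\eta\nu$, with $\eta>0$ small. □

**Definition 12.** For $A,B\in\mathcal S$, let
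$$K(A,B)=B\,\frac{I+A}{2}$$
be the K-mapping (3) with parameters $1/2$ and $1$. We consider two conditions on a product bounded family.

* **(K1)** $F(K(A,B))=F(A)\cap F(B)$ for all $A,B\in\mathcal S$.
* **(K2)** If $x\in E$, $A_n,B_n\in\mathcal S$ and $K(A_n,B_n)x\to x$ weakly, then $A_nx\to x$ and $B_nx\to x$ in norm.

Neither condition depends on the choice of an equivalent norm. Constant sequences show that (K2) implies (K1).

We can now prove the converse of the K-mapping lemma. The implication (i)⇒(ii) below is a familiar step in the theory of de Leeuw and Glicksberg [21].

**Theorem 13.** *For a countable product bounded family $\mathcal T$ on a reflexive Banach space, the following are equivalent:*

(i) *$\mathcal T$ has a strictly convex Lyapunov norm;*

(ii) *distinct projections in $\mathcal S$ have distinct kernels;*

(iii) *$\mathcal T$ satisfies (K1).*

*Proof.* (i)⇒(ii). Projections $P,Q\in\mathcal S$ with the same kernel satisfy $PQ=P$ and $QP=Q$. In a Lyapunov norm we therefore have $|Px|=|Qx|$ and
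$$|Px|=\Big|P\,\frac{Px+Qx}2\Big|\le\Big|\frac{Px+Qx}2\Big| .$$
Strict convexity gives $Px=Qx$.

(ii)⇒(iii). Let $x$ be fixed by $K=K(A,B)$. Let $P\in\mathcal S$ be the projection that Lemma 3 associates with $K$, so that $Px=x$. On the space $PE$, the operators $PB$ and $PBA$ have norm at most $1$, and their average is the identity. By Lemma 5,
$$PBP=PBAP=P .$$
It follows that $Q_1=PB$ and $Q_2=APB$ are projections in $\mathcal S$. They have the same kernel, since $Q_2=AQ_1$ and $Q_1=Q_1Q_2$. By (ii),
$$Ax=Q_2x=Q_1x=x .$$
Then also $Bx=Kx=x$. The opposite inclusion in (K1) is immediate.

(iii)⇒(i). For $x\ne y$ with midpoint $m$, consider the Lyapunov function
$$V=\operatorname{dist}(\cdot,\mathcal Sx)^2+\operatorname{dist}(\cdot,\mathcal Sm)^2 .$$
Suppose that $\Delta_V(x,y)=0$. By (7), each of the two distances takes the same value at $x$, $y$ and $m$. Hence $y=Ax$ and $x=Bm$ for some $A,B\in\mathcal S$. This means that $K(A,B)x=x$ and $Ax\neq x$, contrary to (K1). Thus $\Delta_V(x,y)>0$.

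Let $X$ be a separable closed invariant subspace. The open sets $\{\Delta_V>0\}$ obtained in this way cover the complement of the diagonal in $X\times X$. By the Lindelöf property, countably many of them suffice. Lemma 9 gives a strictly convex Lyapunov norm on $X$, and Lemma 10 gives one on $E$. □

**Theorem 14.** *A countable product bounded family on a reflexive Banach space has an LUR Lyapunov norm if and only if it satisfies (K2).*

*Proof.* Let $|\cdot|$ be an LUR Lyapunov norm, and suppose that $K(A_n,B_n)x\to x$ weakly. Then
$$|x|\le\liminf_n|K(A_n,B_n)x|\le\liminf_n\Big|\frac{x+A_nx}2\Big|,\qquad |A_nx|\le|x| .$$
Hence $\Delta_{|\cdot|^2}(x,A_nx)\to0$, and so $A_nx\to x$. It follows that $B_nx\to x$ weakly. The same argument applied to $K(B_n,I)$ gives $B_nx\to x$ in norm.

Conversely, assume (K2), and fix $x\in E$.

We first show that $x$ is an extreme point of $\mathcal Sx$. Suppose that $x=(Ax+Bx)/2$ with $A,B\in\mathcal S$. Put $m=(x+Ax)/2$ and $d=\operatorname{dist}(\cdot,\mathcal Sm)$. Since $x=\frac23m+\frac13Bx$,
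$$d(x)\le\tfrac23d(m)+\tfrac13d(Bx)\le\tfrac13d(x).$$
Thus $d(x)=0$, so $x=B'm=K(A,B')x$ for some $B'\in\mathcal S$. By (K1), $Ax=x$, as required.

Next, for $\varepsilon>0$, put
$$Z=\{K(A,B)x:\ A,B\in\mathcal S,\ \|Ax-x\|\ge\varepsilon\},\qquad D=\overline{\operatorname{co}}\,Z. \tag{13}$$
The set $D$, which may be empty, is contained in $\mathcal Sx$. It is invariant because $TK(A,B)=K(A,TB)$. We claim that
$$x\notin D. \tag{14}$$
Otherwise $x$ would be an extreme point of the weakly compact convex set $D$. By Milman's converse to the Krein–Milman theorem, $x$ would lie in the weak closure of $Z$. As $\mathcal Sx$ is weakly metrizable, a sequence in $Z$ would converge weakly to $x$. This contradicts (K2).

Consider the Lyapunov function
$$V=V_{x,\varepsilon}=\operatorname{dist}(\cdot,\mathcal Sx)^2+\operatorname{dist}(\cdot,D)^2,$$
where the second term is omitted if $D=\emptyset$. We claim that
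$$\delta:=\inf\{\Delta_V(x,y):\|y-x\|\ge2\varepsilon\}>0. \tag{15}$$
Suppose instead that $\|y_n-x\|\ge2\varepsilon$ and $\Delta_V(x,y_n)\to0$. By (7), there are $A_n\in\mathcal S$ with $\|y_n-A_nx\|\to0$. For large $n$ we have $\|A_nx-x\|\ge\varepsilon$, so $(x+A_nx)/2\in Z$. Therefore $D\neq\emptyset$ and
$$\operatorname{dist}\Big(\frac{x+y_n}2,D\Big)\to0 .$$
A second use of (7) gives $\operatorname{dist}(x,D)=0$, contradicting (14). This proves (15).

Finally, let $X$ be a separable closed invariant subspace, and take $\varepsilon=1/k$ with $k\in\mathbb N$. The function $V_{x,1/k}$ is Lipschitz on bounded sets. By (15), there is an open ball $U$ about $x$, of radius less than $1/k$, such that
$$\Delta_{V_{x,1/k}}(x',y)\ge\delta/2\quad\text{whenever }x'\in U,\ \|y\|\le k,\ \|y-x'\|\ge3/k .$$
For each $k$, countably many such balls cover $X$. The corresponding functions, taken over all $k$, satisfy (9) on $X$. Lemmas 9 and 10 complete the proof. □

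We now come to the main existence theorem.

**Theorem 15.** *Let $\mathcal T$ be a countable product bounded family of commuting operators on a reflexive Banach space. Then there is an equivalent LUR norm, with Fréchet differentiable square, in which every member of $\mathcal T$ is nonexpansive. For any $\varepsilon>0$, it can be chosen within a factor $1+\varepsilon$ of the norm (8).*

*Proof.* We verify (K2). Suppose that $K_nx\to x$ weakly, where $K_n=K(A_n,B_n)$. Since $\mathcal S$ is commutative, $K_nz\to z$ weakly for every $z\in\mathcal Sx$.

Let $z$ be a point of $\mathcal Sx$ that is strongly exposed by $\varphi$. The points $B_nz$ and $B_nA_nz$ lie in $\mathcal Sx$, so their $\varphi$-values are at most $\varphi(z)$. The average of these values is $\varphi(K_nz)$, which tends to $\varphi(z)$. Hence both values tend to $\varphi(z)$, and
$$B_nz\to z,\qquad B_nA_nz\to z\qquad\text{in norm}. \tag{16}$$

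The operators in (16) are uniformly bounded, so the vectors satisfying (16) form a closed subspace. By Lemma 2, this subspace contains $\mathcal Sx$, and in particular $x$. Using commutativity once more,
$$\|A_nx-x\|\le\|A_n(x-B_nx)\|+\|B_nA_nx-x\|\to0 .$$

Thus $\mathcal T$ satisfies (K2). The same argument applies to $\mathcal T^*$. Theorem 14 and Lemma 11 give the norm. □

**Theorem 16.** *Let $T_1,\dots,T_N$ be commuting operators on a reflexive Banach space. The following are equivalent:*

(i) *each $T_i$ is power bounded;*

(ii) *each $T_i$ is Bregman quasiasymptotically nonexpansive for some admissible function;*

(iii) *all the $T_i$ are Bregman quasi nonexpansive for one admissible, totally convex, Fréchet differentiable function $f$, which is the square of an equivalent LUR norm.*

*Proof.* Clearly (iii) implies (ii).

Assume (ii), and fix $i$. Since $0\in F(T_i)$, Lemma 7 gives $h(T_i^nx)\le(1+v_n)h(x)$ for a coercive function $h$. Every orbit of $T_i$ is therefore bounded, and the uniform boundedness principle yields (i).

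Assume (i). The family is product bounded because it commutes. Let $|\cdot|$ be the norm of Theorem 15, and put $q=|\cdot|^2$. Let $P_i$ be the projection onto $F(T_i)$ from Lemma 3. These projections commute with one another and with every $T_j$. For $\sigma\subset\{1,\dots,N\}$, define
$$P_\sigma=\prod_{i\in\sigma}P_i\prod_{i\notin\sigma}(I-P_i),\qquad f(x)=\sum_\sigma|P_\sigma x|^2. \tag{17}$$

Since $\sum_\sigma P_\sigma=I$, the function $f$ is the square of an equivalent norm. It is Fréchet differentiable. If $\Delta_f(x,y_n)\to0$, then $P_\sigma y_n\to P_\sigma x$ for each $\sigma$, so this norm is LUR. Hence $f$ is admissible and totally convex. Moreover,
$$D_f(p,x)=\sum_\sigma D_q(P_\sigma p,P_\sigma x).$$

Let $p\in F(T_i)$, and replace $x$ by $T_ix$ in this sum. A term with $i\in\sigma$ is unchanged, because $P_\sigma T_i=P_\sigma$. If $i\notin\sigma$, then $P_\sigma p=0$, and the term changes from $|P_\sigma x|^2$ to $|T_iP_\sigma x|^2$, which is no larger. Thus $D_f(p,T_ix)\le D_f(p,x)$. □

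For families that need not commute, we obtain a characterisation relative to the common fixed points.

**Theorem 17.** *Let $\mathcal T$ be a countable family of operators on a reflexive Banach space $E$, and let $F=\bigcap_{T\in\mathcal T}F(T)$. The following are equivalent:*

(i) *some admissible $f$ satisfies $D_f(p,Tx)\le D_f(p,x)$ for all $T\in\mathcal T$, $p\in F$ and $x\in E$;*

(ii) *$\mathcal T$ has a strictly convex and smooth Lyapunov norm;*

(iii) *$\mathcal T$ is product bounded, and both $\mathcal T$ and $\mathcal T^*$ satisfy (K1);*

(iv) *$\mathcal T$ is product bounded, and distinct projections in $\mathcal S$ have distinct kernels and distinct ranges.*

*If $\mathcal T$ is product bounded and both $\mathcal T$ and $\mathcal T^*$ satisfy (K2), then $f$ in (i) can be chosen totally convex and Fréchet differentiable.*

*Proof.* Two projections have the same range exactly when their adjoints have the same kernel. Hence (ii), (iii) and (iv) are equivalent, by Theorem 13 and Lemmas 1 and 11.

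Assume (i). By Lemma 7, $V(x)=D_f(x,0)+D_f(-x,0)$ is a Lyapunov function. It is even, coercive, strictly convex and Gâteaux differentiable. Lemma 6 gives (ii).

Assume (ii), with norm $|\cdot|$. We use the classical ergodic decomposition, recalling its proof. Let $F_0$ be the closed span of the ranges of $I-T$, for $T\in\mathcal T$. The invariant set $\mathcal Sx$ lies in $x+F_0$. Its point of least norm is unique and therefore belongs to $F$. Thus $E=F+F_0$.

If $\varphi$ is the norming functional of a nonzero $p\in F$, then $T^*\varphi$ also norms $p$. Smoothness gives $T^*\varphi=\varphi$, so $\varphi$ vanishes on $F_0$. Hence $|p|\le|p+z|$ for $z\in F_0$. There is consequently a bounded projection $P$ onto $F$ with kernel $F_0$, and $PT=TP=P$.

The function $f(x)=|Px|^2+|x-Px|^2$ is admissible, and for $p\in F$,
$$D_f(p,x)=D_{|\cdot|^2}(p,Px)+|x-Px|^2 .$$
Replacing $x$ by $Tx$ preserves the first term and does not increase the second. This proves (i).

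Under (K2) for both families, apply the same formula to the norm supplied by Theorem 14 and Lemma 11. □

We next show that the local properties in Theorems 15 and 16 cannot be replaced by their uniform counterparts.

**Theorem 18.** *For every $\delta>0$ there are commuting operators $T_1,T_2$ on a separable Hilbert space such that:*

(i) *$\|T_1^kT_2^l\|\le\sqrt{1+\delta^2}$ for all $k,l\ge0$;*

(ii) *each $T_i$ is nonexpansive for some equivalent Hilbert norm;*

(iii) *no equivalent uniformly convex or uniformly smooth norm makes both nonexpansive;*

(iv) *if both are Bregman quasiasymptotically nonexpansive for an admissible $f$, then $f$ is neither uniformly Fréchet differentiable on bounded sets nor totally convex on bounded sets.*

*Proof.* On the Euclidean plane, put
$$U_\pm(\xi,\zeta)=(\xi\pm\delta\zeta,\,0).$$
For $m\ge1$, let $\mathcal I_m$ consist of the intervals $[a,b]$ with integers $0\le a<b\le2^m$. Call the intervals $[j2^k,(j+1)2^k]\in\mathcal I_m$ dyadic. For $J\in\mathcal I_m$, let $\widehat J$ be the smallest dyadic interval containing $J$.

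If $J'\subset J$, then either $\widehat{J'}=\widehat J$, or $J'$ lies in one half of $\widehat J$. Define
$$\Phi(J',J)=\begin{cases}I,&\widehat{J'}=\widehat J,\\ U_+,&J'\text{ lies in the right half of }\widehat J,\\ U_-,&J'\text{ lies in the left half of }\widehat J.\end{cases}$$
For $J''\subset J'\subset J$ we have
$$\Phi(J'',J')\,\Phi(J',J)=\Phi(J'',J). \tag{18}$$
This is immediate if $\widehat{J'}=\widehat J$. Otherwise $J''$ and $J'$ lie in the same half of $\widehat J$, and $\Phi(J'',J')$ fixes the range $\mathbb R\times\{0\}$ of $\Phi(J',J)$ pointwise.

Let $H$ be the orthogonal sum of copies of $\mathbb R^2$, one for each pair $(m,J)$ with $J\in\mathcal I_m$. For fixed $m$, let $L_1$ map the summand $[a,b]$ to the summand $[a+1,b]$ by $\Phi$. Let $L_2$ map it to the summand $[a,b-1]$ by $\Phi$. Both operators are zero on the summands whose interval has length $1$.

By (18), any product of $k$ factors $L_1$ and $l$ factors $L_2$ maps the summand $[a,b]$ to the summand $[a+k,b-l]$ by $\Phi$. It is zero there if $k+l\ge b-a$. Thus $L_1$ and $L_2$ commute. Different summands have orthogonal images, so $\|L_1^kL_2^l\|\le\sqrt{1+\delta^2}$. We take
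$$T_i=L_i\oplus L_i^*\quad\text{on }H\oplus H,$$
and (i) follows.

If $J=[a,b]$ has length at least $2$, the midpoint of $\widehat J$ is interior to $J$. Therefore $[a+1,b]$ cannot lie in the left half of $\widehat J$, and $L_1$ uses only $I$ and $U_+$. Neither of these increases $(\xi+\delta\zeta)^2+\zeta^2$. Likewise, $L_2$ uses only $I$ and $U_-$, which do not increase $(\xi-\delta\zeta)^2+\zeta^2$. Summing these forms over the summands, and using the dual norms for the adjoints, proves (ii).

For the remaining assertions we prove the following claim.

*Claim.* There is no coercive function $h:H\to[0,\infty)$ with $h(0)=0$ that satisfies both
$$h(L_i^nx)\le(1+v_n)h(x)\qquad(i=1,2;\ n\geq1),\quad\text{where }v_n\to0, \tag{19}$$
and, for every $R>0$,
$$\sup_{\|x\|\le R}\big[h(x+y)+h(x-y)-2h(x)\big]=o(\|y\|)\quad\text{as }y\to0. \tag{20}$$

Suppose that $h$ exists. Choose $R>0$ with $h(x)>2$ whenever $\|x\|=R$. By (20), there is an integer $r\geq1$ such that, with $s=R/(r\delta)$,
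$$\min_{\pm}h(x\pm y)\le h(x)+1/r\qquad(\|x\|\le R,\ \|y\|=s). \tag{21}$$
Choose $m>r$ so large that $1+v_n\le2^{1/r}$ for all $n\ge2^{m-r}$.

We construct dyadic intervals $J_k\in\mathcal I_m$ of length $2^{m-k}$, for $0\le k\le r$, starting with $J_0=[0,2^m]$. Write $z_k$ for the vector $(k\delta s,0)$ in the summand $J_k$, and $y_k$ for the vector $(0,s)$ in the same summand.

Given $J_k$ with $k<r$, put $n=2^{m-k-1}$. Then $L_1^n(z_k+y_k)$ is the vector $((k+1)\delta s,0)$ in the summand of the right half of $J_k$. Similarly, $L_2^n(z_k-y_k)$ is that vector in the summand of the left half. Choose the sign given by (21), and let $J_{k+1}$ be the corresponding half. By (19),
$$h(z_{k+1})\le2^{1/r}\big(h(z_k)+1/r\big).$$
Since $z_0=0$, this gives $h(z_r)\le2$. But $\|z_r\|=R$, a contradiction. The claim is proved.

Now suppose that an equivalent norm on $H\oplus H$ satisfies $|T_i^n|\le1+v_n$ for $i=1,2$, with $v_n\to0$. If it were uniformly smooth, its square on the first summand would contradict the claim. If it were uniformly convex, the square of its dual on the second summand would do so, because $T_i^*=L_i^*\oplus L_i$. Hence such a norm has neither property. In particular, (iii) holds.

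Finally, let $f$ be as in (iv), and put $h=D_f(\cdot,0)$. Lemma 7 gives $h\circ T_i^n\le(1+v_n)h$ for $i=1,2$, with a common sequence $v_n\to0$. If $f$ were uniformly Fréchet differentiable on bounded sets, the restriction of $h$ to the first summand would contradict the claim.

If $f$ were totally convex on bounded sets, put $V(x)=h(x)+h(-x)$ and take the norm with unit ball $\{V\le1\}$. It is uniformly convex, by (6) and Lemma 6(1). Since $V$ is convex and $V(0)=0$,
$$V\Big(\frac{T_i^nx}{1+v_n}\Big)\le\frac{V(T_i^nx)}{1+v_n}\le V(x).$$
Thus $|T_i^n|\le1+v_n$, which we have just excluded. □

Theorem 15 also covers the usual uncountable semigroups.

**Corollary 19.** *Let $\Sigma$ be a bounded commutative semigroup of operators on a reflexive Banach space $E$. Assume either that $E$ is separable, or that $\Sigma$ is the range of a strongly continuous representation of $[0,\infty)^d$. Then all members of $\Sigma$ are nonexpansive for one equivalent LUR norm with Fréchet differentiable square.*

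*Proof.* In both cases $\Sigma$ has a countable subset that is dense in the strong operator topology. Apply Theorem 15 to this subset and pass to limits. □

The function in Theorem 16 is regular enough for a shrinking projection scheme of the type studied in [3]. The convergence argument is of a known kind; compare Kimura and Takahashi [22]. What is new is that, for commuting operators, power boundedness and reflexivity supply its hypotheses.

**Corollary 20.** *Let $T_1,\dots,T_N$ be commuting power bounded operators on a reflexive Banach space $E$, and let $f$ be as in Theorem 16(iii). For $\alpha_i\in(0,1)$, put*
$$R_ix=\nabla f^*\big(\alpha_i\nabla f(T_ix)+(1-\alpha_i)\nabla f(x)\big),\qquad K^f=R_N\circ\cdots\circ R_1 .$$
*Let $g_1,\dots,g_m$ satisfy (C1)–(C4) on a nonempty closed convex set $C$, and suppose that*
$$\mathcal F=\bigcap_iF(T_i)\cap\bigcap_j\mathrm{EP}(g_j)\ne\emptyset .$$
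*Starting from $x_0\in E$ and $C_0=E$, define*
$$\begin{aligned}
&y_n=K^fx_n,\qquad u_{n,j}=\operatorname{Res}^f_{g_j}y_n,\\
&C_{n+1}=\{z\in C_n:\ D_f(z,u_{n,j})\le D_f(z,y_n)\le D_f(z,x_n)\ \text{for all }j\},\\
&x_{n+1}=P^f_{C_{n+1}}x_0,
\end{aligned} \tag{22}$$
*where $P^f_Mx_0$ is the minimiser of $D_f(\cdot,x_0)$ on $M$. Then $x_n\to P_{\mathcal F}^fx_0$ in norm.*

*Proof.* The gradient $\nabla f$ is norm continuous, since $f$ is convex and Fréchet differentiable. Its inverse is bounded on bounded sets. It is also norm continuous, by local uniform rotundity and the estimate
$$\Delta_f(x,y)\le\langle\nabla f(x)-\nabla f(y),x-y\rangle .$$
Hence $K^f$ is continuous.

As $f$ is a squared norm, $f^*(\nabla f(x))=D_f(0,x)=f(x)$. In particular, $f(T_ix)\le f(x)$. Strict convexity of $f^*$ gives $f(R_ix)<f(x)$ unless $T_ix=x$. Therefore $F(K^f)=\bigcap_iF(T_i)$.

The inequalities in (22) are affine in $z$, so each $C_n$ is closed and convex. The function $D_f(p,\nabla f^*(\cdot))$ is convex. Together with Theorem 16 and Lemma 4, this gives $\mathcal F\subset C_n$.

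Let $u$ minimise $D_f(\cdot,x_0)$ on $\bigcap_nC_n$. The numbers $D_f(x_n,x_0)$ are nondecreasing and at most $D_f(u,x_0)$. The bounded sequence $(x_n)$ has a weak cluster point, which lies in $\bigcap_nC_n$. By weak lower semicontinuity, $D_f(x_n,x_0)\to D_f(u,x_0)$. Since $(u+x_n)/2\in C_n$,
$$\Delta_f(u,x_n)\le D_f(u,x_0)-D_f(x_n,x_0)\to0 .$$
Thus $x_n\to u$, and $D_f(u,x_n)\to0$.

Since $u\in C_{n+1}$, it follows from (6) that $y_n\to u$ and $u_{n,j}\to u$. In particular, $K^fu=u$ and $u\in C$. For $y\in C$, condition (C2) gives
$$g_j(y,u_{n,j})\le\langle\nabla f(u_{n,j})-\nabla f(y_n),\,y-u_{n,j}\rangle\to0,$$
so $g_j(y,u)\le0$ by (C4).

Apply this to $w_t=ty+(1-t)u$, with $0<t\le1$. By (C1) and (C4), $0=g_j(w_t,w_t)\le t\,g_j(w_t,y)$. Condition (C3) now yields $g_j(u,y)\ge0$. Hence $u\in\mathcal F$. Since $\mathcal F\subset\bigcap_nC_n$, we conclude that $u=P^f_{\mathcal F}x_0$. □

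**Remark 21.** The results compare with earlier work, and are limited, in the following ways.

1. In [3] a common Bregman function is a hypothesis. For finitely many commuting operators, Theorem 16 derives one from the necessary condition of power boundedness, in every reflexive space. Theorem 18 shows that the uniform assumptions of [3] exclude some such families even in Hilbert space.
2. Unlike the renormings for groups in [10–12], Theorem 15 requires no invertibility. It also requires neither separability nor superreflexivity. Theorems 13 and 14 give necessary and sufficient conditions without commutativity.
3. Pisier's example [7] excludes a common Hilbert norm. Theorem 18 excludes every common uniformly convex or uniformly smooth norm.
4. Commutativity cannot be omitted from Theorem 16. The projections $U_+$ and $U_-$ on $\mathbb R^2$ generate a finite semigroup and have the same range, so they violate Theorem 17(iv).
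5. Linearity cannot be replaced by a uniform Lipschitz bound on the iterates. The idempotent Lipschitz mapping $(\xi,\zeta)\mapsto(\xi,|\xi|)$ has a nonconvex fixed point set, whereas the fixed point set of a Bregman quasi nonexpansive mapping is convex.
6. The function $f$ is obtained by an existence argument. No procedure for computing it is claimed.
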